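\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\begin{document}

\title{How Slowly Can Quantization Levels Ascend?\\
Limits of Deterministic Memoryless Quantization on Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly-adaptive decentralized federated learning (DFL) compresses model
updates with the deterministic Lloyd-Max (LM) quantizer and raises the number
of levels $s_k$ with the round $k$. In this paper, we determine how slow this
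ascent can be if the training loss is to keep its unquantized rate $O(1/K)$.
We consider identical nodes with a smooth convex loss, exact gradients, exact
knowledge of the neighbors' models, one local update per round, a constant
learning rate and no error feedback. The quantizer may be any deterministic map
that spends $\log_2(2s)$ bits per coordinate, besides $s$ real numbers, does not
err by more than the norm of its input, and has distortion $O(1/s^2)$ on evenly
spread vectors. LM is one such map. For every prescribed nondecreasing schedule
with large $s_1$, and in sufficiently high dimension, we prove that every such
quantizer has worst-case loss at least of order
$K^{-1}\exp\big((\frac18-\varepsilon)\sum_{k\le K}1/(ks_k^2)\big)$.
A covering quantizer attains this with $\frac18+\varepsilon$. Hence a large fixed
$s$ lowers the best convergence exponent from $1$ to $1-(1+o(1))/(8s^2)$, and a
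dimension-free rate $O(1/K)$ is achievable if and only if
$\sum_k1/(ks_k^2)<\infty$. The necessary and sufficient precision in round $k$
is $(\frac12+o(1))\log_2\ln k$ bits per coordinate.
\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, doubly-adaptive quantization, Lloyd-Max
quantizer, lower bound.
\end{IEEEkeywords}

\section{Introduction}
As models grow, the exchange of updates becomes a main cost of federated
learning. In decentralized federated learning (DFL), this cost falls on links
between edge devices, so updates are usually quantized. The designer must
choose a quantizer and decide how many levels it receives in each round.

For the first choice, QSGD \cite{qsgd} rounds at random and is unbiased. Chen,
Liu, Chen and Wang \cite{chen} instead use the deterministic Lloyd-Max (LM)
quantizer \cite{max,lloyd}, which minimizes the distortion for a given number
$s$ of levels. For the second choice, the works in \cite{adaq} and \cite{chen}
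let $s_k$ grow like the inverse square root of the training loss. If the loss
decays like $1/k$, this rule spends about $\frac12\log_2k$ bits per coordinate
in round $k$. The rule comes from optimizing an upper bound, which does not
show that any ascent is needed.

A deterministic quantizer is biased. The work in \cite{bez} showed that biased
compression can diverge when the nodes have different losses. Error feedback
removes the effect of the bias at the price of a memory of past errors
\cite{ef}. Without this memory, a deterministic quantizer is usually treated as
a source of relative gradient error. The work in \cite{dgt} gave tight rates
under such errors for strongly convex losses. For smooth convex losses, the
work in \cite{vg} proved that the smallest squared gradient norm is $O(1/K)$
times the initial loss gap for every relative error below one, and the work in
\cite{vasin} bounded the loss of a regularized method. The hard instances in
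this model choose the errors freely, so they do not apply to a given quantizer.

Other lower bounds apply to all quantizers. With $b$ bits per coordinate, the
worst-case distortion is at least $4^{-b}$ \cite{ssr}, and a deterministic
scheme cannot keep its error from aligning with an adversarial vector in a
single inner product (see \cite{op}). The work in \cite{ratq} gave a converse
for nonsmooth stochastic optimization. Closest to our problem, Lin, Kostina and
Hassibi \cite{lkh} proved that quantized gradient descent on strongly convex
losses cannot contract faster than $\max\{\sigma_{\rm GD},2^{-b}\}$, where
$\sigma_{\rm GD}$ is the unquantized factor. They attained this limit with
error compensation.

However, these optimization converses reduce to the unquantized bound, up to
constants, once $b$ exceeds a constant. They leave open whether a well-designed
deterministic quantizer with fixed precision can replace ascending levels. We
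show that, for smooth convex losses and the class of quantizers defined below,
it cannot. Our results concern identical nodes with exact gradients, one local
update per round and a constant learning rate. The schedule is prescribed, is
nondecreasing, and starts above a large constant. Our contributions are the
following.
\begin{itemize}
\item \textbf{A lower bound for every accurate deterministic quantizer:}
Let $\Lambda_K=\sum_{k\le K}1/(ks_k^2)$. In high dimension, every deterministic
quantizer with the bit budget of LM and an $O(1/s^2)$ distortion law loses a
factor of order $\exp((\frac18-\varepsilon)\Lambda_K)$ against unquantized
training. The quantizer is given first, and only the loss is constructed.
\item \textbf{Sharpness of the constant:}
A covering quantizer loses a factor of order at most
$\exp((\frac18+\varepsilon)\Lambda_K)$. For a large fixed $s$, the best
convergence exponent in the class is therefore $1-(1+o(1))/(8s^2)$.
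\item \textbf{The slowest ascent:}
A dimension-free rate $O(1/K)$ is achievable exactly when
$\sum_k1/(ks_k^2)<\infty$. Thus ascending levels are necessary, and
$\frac12\log_2k$ bits can be reduced to $(\frac12+o(1))\log_2\ln k$ bits but no
further.
\end{itemize}

Section II gives the system model and Section III the class of quantizers.
Section IV presents the two bounds, and Section V applies them to level
schedules. Section VI discusses their scope and Section VII concludes.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm on $\R^d$, $B$ for its unit ball
and $\mathrm e$ for Euler's number. We also use the normalized $l_4$ norm
\[
\|v\|_{(4)}\triangleq\Big(d\sum_{i=1}^dv_i^4\Big)^{1/4}\ \ge\ \|v\|.
\]
The two norms are comparable when $v$ is evenly spread over its coordinates.
For a Gaussian vector with i.i.d.\ centered entries, their ratio tends to
$3^{1/4}$.

\section{System Model}
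\subsection{Learning Problem}
There are $N$ nodes, connected through a doubly stochastic confusion matrix
$C$. We remove data heterogeneity and gradient noise, so that any slowdown is
caused by quantization. Every node has the same loss $F:\R^d\to\R$, starts from
the same model $x_1$ and computes exact gradients. The loss is convex, has an
$L$-Lipschitz gradient ($L$-smooth), and has a minimizer $x^*$.

\subsection{Learning Strategy}
In round $k$, each node makes one local update with learning rate $\eta$ and
quantizes the change of its model with $s_k$ levels. The nodes then average. If
the columns of $X_k$ and $X_{k,1}$ are the models before and after the local
update, then
\begin{equation}\label{eq:matrix}
X_{k+1}=\big[X_k+Q_{s_k}(X_{k,1}-X_k)\big]C,
\end{equation}
where $Q_{s_k}$ acts on each column. This is the strategy of \cite{chen} with
exact estimates of the neighbors' models. The algorithm in \cite{chen} forms
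these estimates from quantized messages, and its convergence proof replaces
them by their exact values. In our setting the exact values are available
without communication, because the columns of $X_k$ stay equal. For every
network, the common model obeys
\begin{equation}\label{eq:rec}
x_{k+1}=x_k+Q_{s_k}\big(-\eta\nabla F(x_k)\big).
\end{equation}

\section{Deterministic Quantizers}
\subsection{Definition of the Quantizer Class}
An LM message consists of $s$ real levels and, for each coordinate, a sign and
a level index. There are $(2s)^d$ patterns of signs and indices, and each
pattern confines the output to a subspace. We keep only this count and the
order of the distortion.

\begin{definition}[\textbf{$(s,\kappa)$-Quantizer}]\label{def:q}
A Borel map $Q:\R^d\to\R^d$ is an $(s,\kappa)$-quantizer if its range lies in a
union of at most $(2s)^d$ linear subspaces of dimension at most $s$, and
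\begin{equation}\label{eq:acc}
\|Q(v)-v\|\le\min\Big\{\|v\|,\ \frac{\kappa}{s}\|v\|_{(4)}\Big\}
\qquad\text{for all }v.
\end{equation}
\end{definition}

We say that $Q$ has \emph{distortion} $\omega$ if
$\|Q(v)-v\|^2\le\omega\|v\|^2$ for all $v$. Distortion $\kappa^2/s^2\le1$
implies \eqref{eq:acc}, but \eqref{eq:acc} asks for such accuracy only on evenly
spread vectors. If $Q$ is an $(s,\kappa)$-quantizer and $a\ne0$, then so is
$v\mapsto Q(av)/a$.

\subsection{Existing Quantizers}
\subsubsection{LM Quantizer}
We take the LM vector quantizer $Q_L(v)$ with optimal levels. It is the point
nearest to $v$ among the vectors whose entries have at most $s$ distinct
absolute values. Ties are broken by a fixed order of the patterns.

\begin{lemma}[\textbf{Accuracy of the LM Quantizer}]\label{lem:lm}
$Q_L$ is an $(s,4)$-quantizer in every dimension.
\end{lemma}
\begin{proof}
The range condition was noted above, and $\|Q_L(v)-v\|\le\|v\|$ because $0$ is
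a candidate. For $v\neq0$ let $\gamma=\|v\|_{(4)}/\sqrt d$ and
$y_i=|v_i|/\gamma$, so that $\sum_iy_i^4=d$. Consider the levels
$\gamma\varphi(j/s)$ for $0\le j<s$, where $\varphi(u)=u/(1-u)$. Round
$u_i=y_i/(1+y_i)$ down to a multiple of $1/s$. Since $\varphi$ is increasing
and convex, with $\varphi(u_i)=y_i$ and $\varphi'(u_i)=(1+y_i)^2$, the error in
coordinate $i$ is at most $\gamma(1+y_i)^2/s$. Minkowski's inequality gives
$\sum_i(1+y_i)^4\le16d$. These levels therefore have error at most
$4\|v\|_{(4)}/s$, and the optimal levels do no worse.
\end{proof}

\subsubsection{Uniform Quantizer}
Let $s\ge7$. For $v\ne0$, round every entry to the nearest multiple of
$3\|v\|/(s\sqrt d)$, and map $0$ to $0$. The distortion is $9/(4s^2)$. The
output is a multiple of an integer vector, and the unit cube centered at that
integer vector lies in $(s/3+1)\sqrt d\,B$. Since
$\vol(B)\le(2\pi\mathrm e/d)^{d/2}$, there are at most
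$(\sqrt{2\pi\mathrm e}\,(s/3+1))^d\le(2s)^d$ such integer vectors. This is an
$(s,3/2)$-quantizer in every dimension.

\subsubsection{Covering Quantizer}
Rogers \cite[Theorem 3]{rogers} proved that, for fixed $\rho\in(0,1)$, the ball
$B$ can be covered by $\rho^{-d}\exp(o(d))$ balls of radius $\rho$ as
$d\to\infty$. Take $\rho=(1+\varepsilon)/(2s)$ with $0<\varepsilon<1$, so that
$(2s)^d$ balls suffice for large $d$. Project $v$ onto the nearest of the lines
spanned by their centers. This is an $(s,1)$-quantizer with distortion
$(1+\varepsilon)^2/(4s^2)$.

\section{Performance Limits}
In this section, we first show that every $(s,\kappa)$-quantizer ignores a
perturbation of size $1/(2s)$ along a random direction. We then state the lower
bound that follows from this, and a matching upper bound.

\subsection{Preliminaries}
\begin{assumption}\label{ass}
We assume the following conditions:\\
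\textup{1)} The learning rate is constant, with $0<\eta L\le2/3$.\\
\textup{2)} The schedule $s_1\le s_2\le\cdots$ of positive integers is fixed in
advance.\\
\textup{3)} For a fixed $\kappa\ge4$, one $(s,\kappa)$-quantizer $Q_s$ is chosen
for each value $s$ in the schedule. All nodes use it in all rounds with $s_k=s$.
\end{assumption}
Condition 1 covers all learning rates allowed by \cite[Lemma 2]{chen}, which
forces $\eta L\le(\sqrt5-1)/2$.

\begin{definition}[\textbf{Worst-Case Training Loss}]
For given $d$, schedule and quantizers, let
\[
\cE_K\triangleq\sup\frac{\eta\,[F(x_K)-F(x^*)]}{\|x_1-x^*\|^2},
\qquad
\Lambda_K\triangleq\sum_{k=1}^K\frac1{ks_k^2}.
\]
The supremum is over convex $L$-smooth $F$, its minimizers $x^*$ and initial
models $x_1\ne x^*$, with $x_k$ given by \eqref{eq:rec}.
\end{definition}
Without quantization, $\cE_K=O(1/K)$ in every dimension.

\subsection{Width of Quantization Cells}
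\begin{lemma}[\textbf{Hidden Perturbation}]\label{lem:cell}
Fix $s$, $\kappa$ and $\delta>0$. For each $d$, let $Q$ be an
$(s,\kappa)$-quantizer and $P$ an orthogonal projection of rank $o(d)$. Let $v$
and $w$ be independent $\mathcal N(0,I/d)$ vectors. There is a Borel function
$u=u(v,w)$ such that, with probability tending to one as $d\to\infty$,
\[
\|u\|_{(4)}\le2,\qquad\|Q(u)-Q(v)\|\le\delta,\qquad\|P(u-v)\|\le\delta,
\qquad\ip{u-v}{w}\ge\frac1{2s}-\delta .
\]
\end{lemma}
\begin{proof}
Let $T=\{y:\|y\|_{(4)}\le2,\ \|y\|^2\ge1-d^{-1/4}\}$. By Chebyshev's
inequality, $\Pr(v\in T)\to1$. On $T$, both $Q(y)$ and $Py$ have norm at most
$4$. A ball of radius $4$ in dimension $n$ splits into at most
$(1+16/\delta)^n$ Borel sets of diameter at most $\delta$. Hence $T$ splits into
$M\le(2s)^d\exp(o(d))$ Borel cells, on each of which $Q$ and $P$ vary by at most
$\delta$.

The cells of probability below $1/(dM)$ have total probability at most $1/d$.
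By Stirling's formula, the density of $v$ on $T$ is at most
$\exp(o(d))/\vol(B)$. Every other cell $A$ thus satisfies
$(\vol(A)/\vol(B))^{1/d}\ge1/(2s)-o(1)$.

Urysohn's inequality \cite[Ch.~1]{pisier} states that the average of
$\sup_{y\in A}\ip{y}{z}$ over unit vectors $z$ is at least
$(\vol(A)/\vol(B))^{1/d}$. Since $\E\|w\|\to1$, it gives
\[
\E\sup_{y\in A}\ip{y}{w}\ge\frac1{2s}-o(1).
\]
The supremum is a $2$-Lipschitz function of $w$, so its variance is at most
$4/d$ by the Gaussian Poincar\'e inequality. The cell of $v$ is independent of
$w$, and $\ip vw\to0$ in probability. Fix a dense sequence in each cell. Let
$u$ be the first point of the sequence in the cell of $v$ that attains the
supremum within $\delta/2$, and let $u=v$ if $v\notin T$. This $u$ has the four
properties.
\end{proof}

\subsection{Convergence Lower Bound}
\begin{theorem}[\textbf{Lower Bound for Every $(s,\kappa)$-Quantizer}]\label{thm:low}
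For every $\varepsilon\in(0,1/8)$ there is $S=S(\varepsilon,\kappa,\eta L)$ with
the following property. Suppose that Assumption \ref{ass} holds, $s_1\ge S$ and
$K\ge1/(\eta L)$. Then for all sufficiently large $d$ and every choice of the
quantizers,
\begin{equation}\label{eq:low}
\cE_K\ge\frac1{400K}\exp\Big(\Big(\frac18-\varepsilon\Big)\Lambda_K\Big).
\end{equation}
The required dimension may depend on $K$, the schedule, $\varepsilon$, $\kappa$
and $\eta L$, but not on the quantizers. In particular, \eqref{eq:low} holds for
the LM quantizer.
\end{theorem}
\begin{proof}
See Appendix A. The last statement follows from Lemma \ref{lem:lm}.
\end{proof}

The idea is as follows. Training is divided into phases of geometrically
growing length. In each phase the gradient is proportional to $v+z$, where $v$
is a Gaussian direction independent of the distant past. Lemma \ref{lem:cell}
supplies a perturbation $z$ that the quantizer ignores and that has a component
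of about $1/(2s)$ along $x_k-x^*$. This component makes the gradient consistent
with a convex loss minimized at $x^*$. Since it is not transmitted, the model
performs a random walk away from $x^*$ while the loss decreases. A larger
distance permits longer steps in the next phase, so the growth compounds.

\subsection{Convergence Upper Bound}
\begin{lemma}[\textbf{Convergence with Variable Distortion}]\label{lem:up}
Let $\eta L\le1$, and let $Q_{s_k}$ have distortion $\omega_k\le\rho^2$ for all
$k$, where $0\le\rho<1/3$. Then, in every dimension,
\[
\cE_K\le\frac3{2K}\exp\Big(\frac1{2(1-3\rho)}\sum_{k<K}\frac{\omega_k}{k}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}[\textbf{Sharpness of the Constant}]\label{thm:up}
Suppose that conditions 1 and 2 of Assumption \ref{ass} hold. Let
$\varepsilon\in(0,1/8)$, and let $s_1$ be large enough in terms of
$\varepsilon$. For every $K$ and all sufficiently large $d$, the covering
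quantizers satisfy
\[
\cE_K\le\frac3{2K}\exp\Big(\Big(\frac18+\varepsilon\Big)\Lambda_K\Big).
\]
\end{theorem}
\begin{proof}
Only finitely many values of $s$ occur before round $K$. Apply Lemma
\ref{lem:up} with $\omega_k=(1+\varepsilon)^2/(4s_k^2)$ and $\rho=1/s_1$. For
large $s_1$, we have $(1+\varepsilon)^2/(8(1-3\rho))\le1/8+\varepsilon$.
\end{proof}

\begin{remark}[\textbf{Influence of Unbiasedness}]\label{rem:unb}
Suppose that \eqref{eq:rec} uses a random quantizer that is unbiased for each
input and has mean distortion at most $1/2$. For $\eta L\le2/3$, smoothness and
convexity show that the expectation of
$\|x_k-x^*\|^2+2k\eta[F(x_k)-F(x^*)]$ does not increase. The rate is then
$O(1/K)$ at fixed precision. The unbiasedness computation in
\cite[Theorem 1]{chen} is of a different kind, since it averages the LM error
over the distribution of the entries. Theorem \ref{thm:low} shows that the two
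notions lead to different convergence exponents.
\end{remark}

\section{Ascending Number of Quantization Levels}
We first apply the two theorems to a constant schedule.

\begin{corollary}[\textbf{Fixed Number of Levels}]\label{cor:fix}
Suppose that Assumption \ref{ass} holds with $s_k=s$ for all $k$, where $s$ is
large enough in terms of $\varepsilon\in(0,1/8)$, $\kappa$ and $\eta L$. For
$K\ge1/(\eta L)$ and all sufficiently large $d$,
\[
\frac1{400}\,K^{-1+(1/8-\varepsilon)/s^2}\ \le\ \inf_{Q_s}\cE_K\ \le\
2\,K^{-1+(1/8+\varepsilon)/s^2}.
\]
\end{corollary}
\begin{proof}
Use $\ln K\le s^2\Lambda_K\le1+\ln K$ in Theorems \ref{thm:low} and \ref{thm:up}.
\end{proof}

In terms of the $b=\log_2(2s)$ bits per coordinate, the unavoidable loss in the
exponent is $(\frac12+o(1))4^{-b}$ as $b\to\infty$. Next we identify the
schedules that remove this loss.

\begin{corollary}[\textbf{Slowest Ascent}]\label{cor:asc}
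Suppose that conditions 1 and 2 of Assumption \ref{ass} hold, $\kappa\ge4$, and
$s_1$ is large enough in terms of $\kappa$ and $\eta L$. One can choose
$(s,\kappa)$-quantizers in every dimension so that $\sup_{d,K}K\cE_K<\infty$ if
and only if
\begin{equation}\label{eq:dini}
\sum_{k=1}^\infty\frac1{ks_k^2}<\infty .
\end{equation}
\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{thm:low} with $\varepsilon=1/16$. For
sufficiency, let $s_1\ge9$ and use the uniform quantizer. Lemma \ref{lem:up}
with $\rho=1/6$ gives $K\cE_K\le\frac32\exp(\frac94\Lambda_K)$ for all $d$ and
$K$.
\end{proof}

\begin{remark}[\textbf{Communicated Bits}]
Since the schedule is nondecreasing, $\Lambda_k\ge(\ln k)/s_k^2$. Condition
\eqref{eq:dini} therefore requires $\log_2s_k\ge\frac12\log_2\ln k-O(1)$. It
fails for $s_k\asymp\sqrt{\ln k}$ and holds for
$s_k\asymp\sqrt{\ln k}\,\ln\ln k$. Table \ref{tab} compares these schedules
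with $s_k\asymp\sqrt k$, which the rule of \cite{adaq,chen} produces when the
loss decays like $1/k$.
\end{remark}

\begin{table}[!t]
\centering
\caption{Level schedules with large $s_1$, for the best quantizers in high dimension}
\label{tab}
\begin{tabular}{ccc}
\toprule
\textbf{Schedule} & \textbf{Bits per coordinate in round $k$} & \textbf{$K\cE_K$ for large $K$}\\
\midrule
$s_k=s$ & $\log_2(2s)$ & $K^{(1+o(1))/(8s^2)}$, $s\to\infty$\\
$s_k\asymp\sqrt{\ln k}$ & $\frac12\log_2\ln k+O(1)$ & $(\ln K)^{\Theta(1)}$\\
$s_k\asymp\sqrt{\ln k}\,\ln\ln k$ & $(\frac12+o(1))\log_2\ln k$ & $\Theta(1)$\\
$s_k\asymp\sqrt k$ & $\frac12\log_2k+O(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
The lower bound limits every dimension-free guarantee on the convex training
loss of \eqref{eq:matrix} that includes identical noiseless nodes as a special
case. The upper bounds are proved only for that special case. Both concern the
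loss relative to the initial distance, so they do not conflict with the
gradient-norm bounds of \cite{vg}.

We have not estimated the threshold $S$ or the required dimension, and small
fixed $s$ is not covered. The upper bounds use the covering and uniform
quantizers, and LM itself may be slower than \eqref{eq:low}. Finally, the lower
bound assumes a prescribed schedule and one memoryless map for each $s$. It does
not cover feedback rules for $s_k$ or a dither that changes in every round.
Random rounding (Remark \ref{rem:unb}) and error feedback \cite{ef} avoid it.

\section{Conclusion}
In this paper, we have bounded the convex training loss of DFL with
deterministic memoryless quantization, for identical noiseless nodes. Within
the class of $(s,\kappa)$-quantizers, with many levels and in high dimension,
the best possible slowdown is $\exp((\frac18+o(1))\sum_{k\le K}1/(ks_k^2))$ up
to a constant factor. No redesign of the quantizer within this class removes
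the need for ascending levels, but an ascent slightly faster than
$\sqrt{\ln k}$ is enough.

\appendices
\section{Proof of Theorem \ref{thm:low}}
We fix deterministic scales, choose gradients, define a trajectory, and then
construct a loss that generates this trajectory. The loss is a smoothed maximum
of affine functions, a standard form in oracle lower bounds \cite{gn}.

\subsection{Preliminaries of Proof}
Replace $F$ by $\eta F$ and $Q_s$ by $v\mapsto-Q_s(-v)$. With $h=\eta L$, we
need a convex $h$-smooth loss for the recursion
\begin{equation}\label{eq:norm}
x_{k+1}=x_k-Q_{s_k}(\nabla F(x_k)).
\end{equation}
For a finite convex function $\Phi$, the Moreau envelope
\begin{equation}\label{eq:moreau}
F(x)=\min_y\Big\{\Phi(y)+\frac h2\|x-y\|^2\Big\}
\end{equation}
is convex and $h$-smooth, and has the same minimizers and minimum value as
$\Phi$. Moreover, $\nabla F(x)=G$ if and only if $G\in\partial\Phi(x-G/h)$
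\cite{moreau}.

Fix an integer $m\ge\max\{5,1/(2\varepsilon)\}$ and put
\[
r=1-\frac2m,\qquad c_n=\max\Big\{1-\frac{|n|}m,0\Big\},\qquad\beta=s_1^{-1/2}.
\]
Constants in $O(\cdot)$ depend only on $m$, $\kappa$ and $h$. In particular,
they do not depend on $K$, the schedule or the phase. For a vector, $O(\cdot)$
bounds its norm. We take $S$ large, so that $\beta$ is small compared with these
constants.

\subsection{Phases and Scales}
Let $n_j=\lceil s_1r^{-j}\rceil$, $k_0=1$ and $k_{j+1}=k_j+n_j$. Phase $j\ge0$
is the set of rounds $I_j=\{k_j,\dots,k_{j+1}-1\}$.

Set $\nu_0=s_1$. Call phase $j$ \emph{regular} if $s_k=\nu_j$ for all
$k\in I_j$, and then set $\nu_{j+1}=\nu_j$. Otherwise call it \emph{irregular}
and set $\nu_{j+1}=\nu_j+1$. By induction and monotonicity of the schedule,
$s_k\ge\nu_j$ for all $k\ge k_j$. Put $\theta_j=1/(2\nu_j)$. Different irregular
phases have different $\nu_j$, so
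\begin{equation}\label{eq:irr}
\sum_{j\ \rm irregular}\theta_j^2\le\sum_{\nu\ge s_1}\frac1{4\nu^2}\le\beta^2 .
\end{equation}

Let $b_j$ be the minimum of $(1+\beta)^{|i-j|}$ over irregular phases $i$, with
$b_j=\infty$ if there is none. Define recursively
\begin{equation}\label{eq:scales}
R_j^2=1+\sum_{0\le i,l\le j-m}t_it_lc_{i-l},\qquad
t_j=\frac{\theta_j}m\min\{R_j,b_j\},\qquad a_j=\frac{t_j}{n_j}.
\end{equation}
In phase $j$, these will be the scales of the distance to $x^*$, of the
displacement and of the gradient, respectively. Note that
$\theta_j\le mt_j\le\theta_jR_j$, and that $mt_j=\theta_j$ in irregular phases.

Let $J$ be the least $j\ge0$ with $50mKa_jt_j\le R_j^2$. It exists because
$a_jt_j/R_j^2\le1/n_j\to0$. Put
\[
f_J=\frac{R_J^2}{200K}.
\]

\begin{lemma}[\textbf{Growth of the Scales}]\label{lem:scale}
We have $a_j\le\beta t_j$, $t_j\le\beta R_j$, and
\begin{equation}\label{eq:slow}
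\frac{R_{j+1}}{R_j}=1+O(\beta),\qquad\frac{t_{j+1}}{t_j}=1+O(\beta),\qquad
\frac{a_{j+1}}{a_j}=r+O(\beta).
\end{equation}
If $J\ge1$, then $\frac m4a_Jt_J\le f_J\le\frac m2a_Jt_J$. Finally,
\begin{equation}\label{eq:growth}
\ln R_J^2\ge\Big(\frac{m-2}{8m}-O(\beta)\Big)\Lambda_K-O(\beta).
\end{equation}
\end{lemma}
\begin{proof}
The first two bounds follow from $n_j\ge s_1$ and $\theta_j\le1/s_1$. With
$i=j+1-m$, and $t_l=0$ for $l<0$,
\begin{equation}\label{eq:incr}
R_{j+1}^2-R_j^2=t_i^2+2t_i\sum_{n=1}^{m-1}c_nt_{i-n}.
\end{equation}
Since $1+2\sum_{n=1}^{m-1}c_n=m$, this lies in $[0,m\beta^2R_j^2]$. Consecutive
values of $\theta_j$, of finite $b_j$ and of $n_jr^j$ also have ratio
$1+O(\beta)$. This proves \eqref{eq:slow}. The lower bound on $f_J$ restates the
definition of $J$. Minimality of $J$ and \eqref{eq:slow} give
$f_J\le(1/r+O(\beta))\frac m4a_Jt_J$, and $r\ge3/5$ gives the upper bound.

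If $j\ge2m$ and $b_j\ge R_j$, then \eqref{eq:slow} and \eqref{eq:incr} give
\[
\ln(R_{j+1}^2/R_j^2)=(1+O(\beta))\,\theta_j^2/m .
\]
A phase $j<J$ with $b_j<R_j$ is within distance $H=\ln R_J/\ln(1+\beta)$ of an
irregular phase. The phases with a given value of $\nu_j$ form an interval, in
which only the last one can be irregular. At most $2H+2$ of them are therefore
that close to an irregular phase. By the second inequality in \eqref{eq:irr},
the sum of $\theta_j^2$ over all such phases is $O(\beta)(1+\ln R_J)$. The
phases $j<2m$ contribute $O(\beta)$. Hence
\begin{equation}\label{eq:g1}
\ln R_J^2\ge\frac{1-O(\beta)}m\sum_{j<J}\theta_j^2-O(\beta)(1+\ln R_J).
\end{equation}

We now bound $\Lambda_K$, using $1/s_k^2\le4\theta_j^2$ for $k\ge k_j$. Phase
$0$ contributes at most $(1+\ln s_1)/s_1^2=O(\beta)$. For $j\ge1$ we have
$k_j\ge s_1(r^{-j}-1)/(r^{-1}-1)$, so
\[
\sum_{k\in I_j}\frac1k\le\frac{n_j}{k_j}
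\le(1+\beta)\frac{r^{-1}-1}{1-r^j}=(1+\beta)\frac2{m-2}+O(r^j).
\]
The definition of $J$ gives $K\le n_JR_J^2/t_J^2\le m^2n_JR_J^2/\theta_J^2$, and
$n_J/k_J=O(s_1)=O(1/\theta_J)$. Thus $K/k_J=O(R_J^2/\theta_J^3)$. The rounds
$k_J\le k\le K$, if there are any, contribute at most
$4\theta_J^2(1+\ln(K/k_J))=O(\beta)(1+\ln R_J)$. Altogether,
\[
\Lambda_K\le(1+\beta)\frac8{m-2}\sum_{j<J}\theta_j^2+O(\beta)(1+\ln R_J).
\]
Combining this with \eqref{eq:g1} proves \eqref{eq:growth}.
\end{proof}

\subsection{Choice of the Gradients}
Nothing so far depends on $d$ or on the quantizers. Take an arbitrary family of
quantizers in each dimension. It suffices to prove \eqref{eq:low} for all large
$d$ along every such sequence of families. Below, $o(1)$ denotes a quantity that
tends to zero in probability as $d\to\infty$. The number of such quantities does
not depend on $d$. For large $d$, we may therefore fix an outcome on which all
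of them are as small as we wish, and absorb them into the $O(\cdot)$ terms.

Let $x_1,\xi_0,\xi_1,\dots$ be independent $\mathcal N(0,I/d)$ vectors, and put
\[
v_j=\frac{\xi_j+\dots+\xi_{j+m-1}}{\sqrt m},\qquad
w_j=x_1-\sum_{0\le i\le j-m}t_iv_i .
\]
Let $\cF_j$ be the $\sigma$-field generated by $x_1$ and the $v_i$ with
$0\le i\le j$. Then $v_j\sim\mathcal N(0,I/d)$ is independent of $\cF_{j-m}$,
while $w_j\sim\mathcal N(0,R_j^2I/d)$ is $\cF_{j-m}$-measurable. Also,
\begin{equation}\label{eq:gram}
\ip{v_i}{v_j}=c_{i-j}+o(1),\qquad\|v_j\|_{(4)}=3^{1/4}+o(1).
\end{equation}

For $j<J$ and $k\in I_j$, define the normalized error
$e_k=Q_{s_k}(a_jv_j)/a_j-v_j$. It is a function of $v_j$. By \eqref{eq:acc},
$\|e_k\|\le\|v_j\|$ always, and $\|e_k\|=O(\theta_j)$ when $\|v_j\|_{(4)}\le2$.

The errors may concentrate on a few fixed directions, which we now set aside.
The matrix $\sum_{k<k_J}\E[e_ke_k^\top]$ has trace at most $k_J$. Let $P$
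project onto its eigenvectors with eigenvalue above $d^{-1/2}$. The rank of $P$
is at most $k_J\sqrt d$, so $Pv_j=o(1)$ and $Pw_j=o(1)$. If $y$ is
$\cF_{j-m}$-measurable and $\|y\|$ is bounded in probability, then
\begin{equation}\label{eq:orth}
\ip y{v_j}=o(1),\qquad\ip{(I-P)y}{e_k}=o(1)\quad(k\in I_j).
\end{equation}
Indeed, given $y$, the second moments are at most $\|y\|^2/d$ and
$\|y\|^2/\sqrt d$.

For a regular phase $j<J$, apply Lemma \ref{lem:cell} to the quantizer
$y\mapsto Q_{\nu_j}(a_jy)/a_j$, the projection $P$ and the pair
$(v_j,w_j/R_j)$, letting $\delta\to0$ sufficiently slowly. Call the result
$u_j$. For an irregular phase $j<J$, let $u_j=v_j$. Put
\[
z_j=u_j-v_j,\qquad g_j=a_ju_j\qquad(0\le j<J).
\]
Then $u_j$ is $\cF_j$-measurable. In both cases,
\begin{equation}\label{eq:u}
\|u_j\|_{(4)}\le2,\qquad Q_{s_k}(g_j)=a_j(v_j+e_k)+o(1)\quad(k\in I_j),
\qquad Pz_j=o(1),\qquad z_j=O(\theta_j).
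\end{equation}
The last bound holds because $u_j$ and $v_j$ have almost the same quantization
and, by \eqref{eq:acc}, each is within $2\kappa/\nu_j$ of its quantization. In
regular phases we also have
\begin{equation}\label{eq:bias}
\ip{z_j}{w_j}\ge\theta_jR_j-o(1).
\end{equation}

\subsection{The Trajectory}
For $k<k_J$, define $x_{k+1}=x_k-Q_{s_k}(G_k)$ with the following vectors $G_k$.
In phase $0$, let $G_k=g_0$ and $\lambda_k=0$. In phase $j\ge1$, put
$\Delta_j=g_{j-1}-g_j$ and
\[
\mu_k=1-\frac{h\ip{\Delta_j}{x_{k_j}-x_k}}{\|\Delta_j\|^2},\qquad
\lambda_k=\min\{1,\max\{\mu_k,0\}\},\qquad G_k=g_j+\lambda_k\Delta_j .
\]
On the negligible event $\Delta_j=0$, take $G_k=g_j$. Note that $x_{k_j}$ is
$\cF_{j-1}$-measurable. Define
\[
y_k=x_k-G_k/h,\qquad p_0=x_1,\qquad p_j=x_{k_j}-g_{j-1}/h\quad(1\le j\le J).
\]

We show that each switch from $g_{j-1}$ to $g_j$ is short. Let $1\le j<J$ and
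$k\in I_j$. Since $\|G_k\|_{(4)}=O(a_j)$, we have
$Q_{s_k}(G_k)=G_k+O(\beta a_j)$. By \eqref{eq:slow}, \eqref{eq:gram} and
\eqref{eq:u},
\[
\ip{\Delta_j}{G_k}\ge\ip{\Delta_j}{g_j}=a_{j-1}a_j\big(c_1-r+O(\beta)\big),
\qquad c_1-r=\frac1m .
\]
Thus $\ip{\Delta_j}{Q_{s_k}(G_k)}\ge a_{j-1}a_j/(2m)$, while
$\|\Delta_j\|=O(a_j)$. So $\mu_k$ starts at $1$ and falls by at least a positive
constant in each round. After the first $O(1)$ rounds of the phase, $\lambda_k$
is zero and stays zero. By \eqref{eq:u}, for $0\le j<J$ and $k\in I_j$,
\begin{equation}\label{eq:disp}
p_j-y_k=a_j\sum_{l=k_j}^{k-1}(v_j+e_l)+O(a_j),\qquad
p_j-p_{j+1}=a_j\sum_{l\in I_j}(v_j+e_l)+O(a_j).
\end{equation}
In particular,
\begin{equation}\label{eq:disp2}
p_j-p_{j+1}=t_j\big(v_j+O(\beta)\big).
\end{equation}

Next we locate the model. For $0\le j\le J$, let $j'=\max\{j-m+1,0\}$ and
$\tilde x_j=x_{k_{j'}}$, which is $\cF_{j-m}$-measurable. Let $\bar e_i$ be the
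average of $e_k$ over $k\in I_i$. Summing \eqref{eq:disp} and using
$\sum_ia_i=O(a_0)=O(\beta)$ gives
\[
\tilde x_j=w_j-\sum_{i\le j-m}t_i\bar e_i+O(\beta).
\]
By \eqref{eq:orth}, $\ip{(I-P)\bar e_i}{\bar e_l}=o(1)$ when $|i-l|\ge m$. The
remaining inner products are $O(\beta^2)$, and $\sum_{i\le j-m}t_i^2\le R_j^2$.
Together with \eqref{eq:slow} and \eqref{eq:disp2}, this yields
\begin{equation}\label{eq:pos}
(I-P)(\tilde x_j-w_j)=O(\beta R_j),\qquad
p_j=\tilde x_j-t_j\sum_{i=j'}^{j-1}v_i+O(\beta t_j).
\end{equation}

\subsection{The Loss Function}
Put
\[
x^*=-\sum_{j<J,\ j\ \rm irregular}\theta_jv_j .
\]
By \eqref{eq:irr} and \eqref{eq:gram}, $x^*=O(\beta)$. Since
$\|(I-P)w_J\|=R_J+o(1)$, \eqref{eq:pos} gives
\begin{equation}\label{eq:dist}
\|x_1-x^*\|=1+O(\beta),\qquad D\triangleq\|p_J-x^*\|\ge(1-O(\beta))R_J .
\end{equation}
Let $g_J=f_J(p_J-x^*)/D^2$. Going backward from $f_J$, define
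$f_j=f_{j+1}+\ip{g_j}{p_j-p_{j+1}}$ for $j<J$. Then set
\[
\ell_j(y)=f_j+\ip{g_j}{y-p_j}\quad(0\le j\le J),\qquad
\Phi=\max\{0,\ell_0,\dots,\ell_J\},
\]
and let $F$ be the envelope \eqref{eq:moreau}.

For $j<J$, we have $\ell_j(p_{j+1})=f_{j+1}$, and
$f_j-f_{j+1}=(1+O(\beta))a_jt_j$ by \eqref{eq:disp2}. Lemma \ref{lem:scale} and
$1/(1-r)=m/2$ now give
\begin{equation}\label{eq:f}
0<f_j\le\Big(\frac m2+O(\beta)\Big)a_jt_j\qquad(j<J).
\end{equation}
If $J\ge1$, then also $\|g_J\|=f_J/D\le ma_Jt_J/R_J\le a_J$.

\begin{lemma}[\textbf{The Minimizer}]\label{lem:min}
The point $x^*$ minimizes $F$, and $F(x^*)=0$.
\end{lemma}
\begin{proof}
Since $\Phi\ge0$ and $\ell_J(x^*)=0$, it suffices to show $\ell_j(x^*)\le0$ for
$j<J$. We claim that
\begin{equation}\label{eq:fuel}
\ip{u_j}{\tilde x_j-x^*}\ge(m-O(\beta))t_j .
\end{equation}
By \eqref{eq:orth}, $\ip{v_j}{\tilde x_j}=o(1)$. If phase $j$ is irregular, then
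$u_j=v_j$. As all $c_n$ are nonnegative,
$\ip{v_j}{-x^*}\ge\theta_j-o(1)=mt_j-o(1)$, which gives the claim. If phase $j$
is regular, then $\ip{v_j}{-x^*}\ge-o(1)$ for the same reason. In this case
\eqref{eq:u}, \eqref{eq:bias}, \eqref{eq:pos} and $x^*=O(\beta)$ give
\[
\ip{z_j}{\tilde x_j-x^*}\ge\theta_jR_j-O(\theta_j)\,O(\beta R_j)
\ge(1-O(\beta))\,mt_j .
\]
This proves \eqref{eq:fuel}. By \eqref{eq:pos} and
$\sum_{n=1}^{m-1}c_n=(m-1)/2$,
\[
\ip{u_j}{p_j-x^*}\ge\Big(\frac{m+1}2-O(\beta)\Big)t_j .
\]
With \eqref{eq:f}, we obtain
$\ell_j(x^*)=f_j-a_j\ip{u_j}{p_j-x^*}\le(-\frac12+O(\beta))a_jt_j<0$.
\end{proof}

\begin{lemma}[\textbf{Consistency of the Trajectory}]\label{lem:cons}
We have $\nabla F(x_k)=G_k$ for all $k<k_J$, and $\Phi(p_J)=f_J$.
\end{lemma}
\begin{proof}
The case $J=0$ is immediate. Let $j<J$, and let $y$ be either $y_k$ with
$k\in I_j$ or the endpoint $p_{j+1}$. We show that $\Phi(y)=\ell_j(y)$ by
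comparing $\ell_j$ with the other pieces.

\emph{The zero piece and later pieces.}
The vector $y-p_{j+1}$ is a nonnegative multiple of a vector $v_j+O(\beta)$.
This is trivial at the endpoint. If $\lambda_k=0$, it holds because
$y_k-p_{j+1}=\sum_{l=k}^{k_{j+1}-1}Q_{s_l}(g_j)$. If $\lambda_k>0$, then
$y_k=p_j+O(a_j)$ and it follows from \eqref{eq:disp2}. Consequently
$\ell_j(y)\ge f_{j+1}>0$. For $j<i\le J$,
\[
\ell_j(y)-\ell_i(y)=\ip{g_j-g_i}{y-p_{j+1}}
+\sum_{l=j+1}^{i-1}\ip{g_l-g_i}{p_l-p_{l+1}} .
\]
Every term is nonnegative. Indeed, $\|g_i\|\le(r+O(\beta))a_l$ for $l<i$, so
$\ip{g_l-g_i}{v_l+O(\beta)}\ge(1-r-O(\beta))a_l>0$.

\emph{The preceding piece.}
For $j\ge1$, we have $y_k-p_j=x_k-x_{k_j}+(1-\lambda_k)\Delta_j/h$. Therefore
\begin{equation}\label{eq:tie}
\ell_{j-1}(y_k)-\ell_j(y_k)=\ip{\Delta_j}{y_k-p_j}
=(\mu_k-\lambda_k)\|\Delta_j\|^2/h .
\end{equation}
Since $\mu_k\le1$, this is at most zero, and it equals zero when $\lambda_k>0$.
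At the endpoint, \eqref{eq:disp2} gives
$\ip{\Delta_j}{p_{j+1}-p_j}=-a_{j-1}t_j(1/m+O(\beta))<0$.

\emph{Earlier pieces.}
Let $0\le i\le j-2$. Write $D_l=p_l-p_{l+1}$ and $\alpha_l=1$ for $i\le l<j$.
Write $D_j=p_j-y$ and $\alpha_j=(k-k_j)/n_j$, with $\alpha_j=1$ at the endpoint.
Then
\[
\ell_j(y)-\ell_i(y)=\sum_{l=i}^j\ip{g_i-g_l}{D_l}.
\]
If $l-i<m$, then \eqref{eq:slow}, \eqref{eq:gram} and \eqref{eq:disp} give
$\ip{g_i}{D_l}=a_it_i(\alpha_lc_{l-i}+O(\beta))$. If $l-i\ge m$, then $u_i$ is
$\cF_{l-m}$-measurable and $Pu_i=o(1)$, so \eqref{eq:orth} and \eqref{eq:disp}
give $\ip{g_i}{D_l}=O(a_ia_l)$. These last terms sum to
$O(a_i^2)=O(\beta a_it_i)$.

On the other hand, $\ip{g_l}{D_l}=a_lt_l(\alpha_l+O(\beta))$ and
$a_lt_l\le(r+O(\beta))^{l-i}a_it_i$. Replacing $r$ by $r+O(\beta)$ changes the
sum of the geometric series by $O(\beta)$. With $n=j-i\ge2$, we obtain
\[
\ell_j(y)-\ell_i(y)\ge a_it_i\big[(1-\alpha_j)T_n+\alpha_jT_{n+1}-O(\beta)\big],
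\qquad T_n\triangleq\sum_{l=0}^{n-1}(c_l-r^l).
\]
The sequence $c_l-r^l$ is concave for $0\le l\le m$. It equals $0$ at $l=0$ and
$1/m$ at $l=1$, and it is negative for $l\ge m$. Hence $T_n$ first increases and
then decreases to its limit $\frac{m+1}2-\frac m2=\frac12$. It follows that
$T_n\ge\min\{T_2,1/2\}=1/m$ for $n\ge2$, so $\ell_j(y)>\ell_i(y)$.

Thus $\ell_j$ attains the maximum at $y_k$, and by \eqref{eq:tie} so does
$\ell_{j-1}$ whenever $\lambda_k>0$. This means that $G_k\in\partial\Phi(y_k)$,
that is, $G_k=\nabla F(x_k)$. Taking $j=J-1$ and $y=p_J$ gives $\Phi(p_J)=f_J$.
\end{proof}

\subsection{Proof}
By Lemma \ref{lem:cons}, the points $x_1,\dots,x_{k_J}$ are the iterates of
\eqref{eq:norm} for the loss $F$. Continue the recursion \eqref{eq:norm} from
there. Choosing $y=p_J$ in \eqref{eq:moreau} gives
\[
F(x_{k_J})\le f_J+\frac h2\|x_{k_J}-p_J\|^2\le2f_J .
\]
Here the quadratic term vanishes if $J=0$, and it is $O(a_J^2)=O(\beta f_J)$ if
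$J\ge1$.

The bound $\|Q(G)-G\|\le\|G\|$ in \eqref{eq:acc} is equivalent to
$\ip G{Q(G)}\ge\frac12\|Q(G)\|^2$. Since $h\le2/3$, smoothness gives, for every
$k$,
\[
F(x_{k+1})\le F(x_k)-\tfrac16\|x_{k+1}-x_k\|^2 .
\]
In particular, the loss does not increase. Let $\bar x=x_{k_J+K}$. By the
Cauchy-Schwarz inequality and $F\ge0$,
\[
\|\bar x-x_{k_J}\|^2\le6K\cdot2f_J=0.06\,R_J^2 .
\]
Since $x_{k_J}-p_J=O(\beta R_J)$, \eqref{eq:dist} gives
$\|\bar x-p_J\|\le D/4$. Therefore $\ell_J(\bar x)\ge\frac34f_J$.

The envelope of $\ell_J$ is $\ell_J-\|g_J\|^2/(2h)$, and it is a lower bound for
$F$. Because $hK\ge1$,
\[
\frac{\|g_J\|^2}{2h}=f_J\,\frac{R_J^2}{400hKD^2}\le\frac{f_J}{100}.
\]
Hence $F(x_K)\ge F(\bar x)\ge0.74f_J$. By Lemma \ref{lem:min} and
\eqref{eq:dist},
\[
\cE_K\ge\frac{0.74f_J}{\|x_1-x^*\|^2}\ge\frac{R_J^2}{300K}.
\]
Finally, $\frac{m-2}{8m}\ge\frac18-\frac\varepsilon2$. For small $\beta$,
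\eqref{eq:growth} gives $R_J^2\ge\frac34\exp((\frac18-\varepsilon)\Lambda_K)$,
and \eqref{eq:low} follows. \hfill$\square$

\section{Proof of Lemma \ref{lem:up}}
We adapt the usual potential for gradient descent (see \cite{tb}). Replace $F$
by $\eta F$, which is $1$-smooth, and translate so that $x^*=0$ and $F(x^*)=0$.
Write $F_k=F(x_k)$ and $g_k=\nabla F(x_k)$. Then
$x_{k+1}=x_k-g_k+e_k$ with $\|e_k\|\le\sqrt{\omega_k}\,\|g_k\|$.

A convex $1$-smooth function satisfies \cite[Theorem 2.1.5]{nesterov}
\[
F_k\ge F_{k+1}+\ip{g_{k+1}}{x_k-x_{k+1}}+\tfrac12\|g_k-g_{k+1}\|^2 .
\]
Therefore
\[
2(F_k-F_{k+1})\ge\|g_k\|^2+\|g_{k+1}\|^2-2\ip{g_{k+1}}{e_k}
\ge(1-\rho)\big(\|g_k\|^2+\|g_{k+1}\|^2\big).
\]
Convexity gives $\ip{g_k}{x_k}\ge F_k$, so
\[
\|x_{k+1}\|^2-\|x_k\|^2+2F_k
\le2\sqrt{\omega_k}\,\|x_k\|\|g_k\|+(1+\rho)^2\|g_k\|^2 .
\]
Let $V_k=\|x_k\|^2+2kF_k+(1-\rho)k\|g_k\|^2$. For $k\ge1$, we have
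$(2k+1)(1-\rho)-(1+\rho)^2\ge2k(1-3\rho)$. The last two displays then give
\[
V_{k+1}-V_k\le2\sqrt{\omega_k}\,\|x_k\|\|g_k\|-2k(1-3\rho)\|g_k\|^2
\le\frac{\omega_k\|x_k\|^2}{2k(1-3\rho)}\le\frac{\omega_kV_k}{2k(1-3\rho)} .
\]
The lemma follows from $V_1\le3\|x_1\|^2$ and $F_K\le V_K/(2K)$.
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic,
``QSGD: Communication-efficient SGD via gradient quantization and encoding,''
in \emph{NeurIPS}, 2017.
\bibitem{chen} L.~Chen, W.~Liu, Y.~Chen, and W.~Wang, ``Communication-efficient
design for quantized decentralized federated learning,'' arXiv:2303.08423, 2023.
\bibitem{max} J.~Max, ``Quantizing for minimum distortion,'' \emph{IRE Trans.
Inf. Theory}, vol.~6, 1960.
\bibitem{lloyd} S.~Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE
Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{adaq} D.~Jhunjhunwala, A.~Gadhikar, G.~Joshi, and Y.~C. Eldar,
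``Adaptive quantization of model updates for communication-efficient federated
learning,'' in \emph{ICASSP}, 2021.
\bibitem{bez} A.~Beznosikov, S.~Horv\'ath, P.~Richt\'arik, and M.~Safaryan,
``On biased compression for distributed learning,'' \emph{J. Mach. Learn.
Res.}, vol.~24, 2023.
\bibitem{ef} S.~U. Stich and S.~P. Karimireddy, ``The error-feedback framework:
Better rates for SGD with delayed gradients and compressed updates,''
\emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\bibitem{dgt} E.~de~Klerk, F.~Glineur, and A.~B. Taylor, ``On the worst-case
complexity of the gradient method with exact line search for smooth strongly
convex functions,'' \emph{Optim. Lett.}, vol.~11, 2017.
\bibitem{vg} P.~Vernimmen and F.~Glineur, ``Worst-case convergence analysis of
relatively inexact gradient descent on smooth convex functions,''
arXiv:2506.17145, 2025.
\bibitem{vasin} A.~Vasin \emph{et al.}, ``On solving minimization and min-max
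problems by first-order methods with relative error in gradients,''
arXiv:2503.06628, 2025.
\bibitem{ssr} M.~Safaryan, E.~Shulgin, and P.~Richt\'arik, ``Uncertainty
principle for communication compression in distributed and federated learning
and the search for an optimal compressor,'' \emph{Inf. Inference}, vol.~11, 2022.
\bibitem{op} O.~Ordentlich and Y.~Polyanskiy, ``High-rate quantized matrix
multiplication I,'' arXiv:2601.17187, 2026.
\bibitem{ratq} P.~Mayekar and H.~Tyagi, ``RATQ: A universal fixed-length
quantizer for stochastic optimization,'' in \emph{AISTATS}, 2020.
\bibitem{lkh} C.-Y. Lin, V.~Kostina, and B.~Hassibi, ``Differentially quantized
gradient methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{rogers} C.~A. Rogers, ``Covering a sphere with spheres,''
\emph{Mathematika}, vol.~10, 1963.
\bibitem{pisier} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space
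Geometry}. Cambridge University Press, 1989.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for
large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, 2015.
\bibitem{moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace
hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, 1965.
\bibitem{tb} A.~Taylor and F.~Bach, ``Stochastic first-order methods:
Non-asymptotic and computer-aided analyses via potential functions,'' in
\emph{COLT}, 2019.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
\end{thebibliography}

\end{document}
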